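\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\nrm}[1]{\lvert #1 \rvert}
\newcommand{\nnrm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem{remarks}[equation]{Remarks}

\title{Computing the representation cost of linear CNNs with Gram--Schmidt}
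\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay on a linear convolutional neural network (CNN) of depth \(L\) is
known to act as a Schatten \(2/L\) penalty on each frequency block of the
network's linear predictor. Godfrey et al.\ proved this for any numbers of
channels and outputs, using a non-commutative H\"older inequality obtained from
majorization theory. We give a proof in which that inequality is replaced by the
Gram--Schmidt process. In suitable orthonormal frames all layers are triangular,
and each singular value of the predictor is exactly a product of \(L\) diagonal
entries. The theorem then follows from the arithmetic-geometric mean inequality
for numbers. The argument treats real and complex weights, all widths and all
ranks alike, and it identifies every set of weights of minimal norm.
\end{abstract}

\section{Introduction}
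\label{sec:intro}

Many different choices of weights make a neural network compute the same
function, and weight decay prefers those of least squared norm. This least value
is called the \emph{representation cost} of the function. Godfrey, Bishoff,
Mckay, Brown, Jorgenson, Kvinge and Byler \cite[\S 4]{GBM} determined it for
multichannel linear CNNs, and used the answer to explain why trained CNNs are
sensitive to the frequencies that dominate their training data. In this note we
give a \emph{short and elementary proof} of their theorem.

After a discrete Fourier transform (DFT), a linear CNN becomes one matrix
product \(B = A_L \cdots A_1\) for each frequency. The difficult part of the
theorem is the bound
\begin{equation}
  \label{eq:core}
  \sum_{l=1}^L \nrm{A_l}_2^2 \;\geq\; L \sum_k s_k(B)^{2/L},
\end{equation}
where \(\nrm{-}_2\) is the Frobenius norm and \(s_1 \geq s_2 \geq \cdots\) are
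singular values. For \(1 \times 1\) matrices this is the arithmetic-geometric
mean (AM--GM) inequality. For larger matrices one would like to apply AM--GM to
each \(k\) separately, but \(s_k(B)\) need not be bounded by
\(\prod_l s_k(A_l)\): take \(A_1 = \diag(2, \frac12)\), \(A_2 = A_1^{-1}\) and
\(k=2\). This obstacle is the reason majorization enters the usual proof.

We avoid the obstacle by never looking at the singular values of the factors.
Send the right singular vectors of \(B\) through the network, and orthonormalize
their images in each layer. In the resulting frames \(A_l\) is represented by an
upper triangular matrix \(T_l\), and
\begin{equation}
  \label{eq:idea}
  s_k(B) = \prod_{l=1}^L (T_l)_{kk},
  \qquad
  \sum_k (T_l)_{kk}^2 \leq \nrm{A_l}_2^2 .
\end{equation}
Now AM--GM does apply to each \(k\), and summing over \(k\) gives
\eqref{eq:core}. Apart from the DFT, the whole proof uses only
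\begin{itemize}[nosep]
  \item a singular value decomposition (SVD) of \(B\),
  \item the Gram--Schmidt process, and
  \item AM--GM for \(L\) positive numbers.
\end{itemize}
Triangularizing a matrix product in this way is a classical device of numerical
linear algebra. Our contribution is the observation that it proves
\eqref{eq:core} outright, which we have not seen elsewhere. We compare with
earlier proofs in Section~\ref{sec:rw}, state the results in
Sections~\ref{sec:dft} and~\ref{sec:main}, and prove them in
Appendix~\ref{sec:proofs}.

\section{Related work}
\label{sec:rw}

\textbf{Representation cost of linear CNNs}: \cite{GLSS} treated networks with
one channel and one output by combining the DFT with AM--GM. The general theorem
is due to \cite{GBM}. From these papers we keep the reduction to one frequency
at a time, and from \cite{GBM} the standard optimal factorization built from
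\(L\)-th roots of singular values. The description of a multichannel convolution
by one matrix per frequency also appears in \cite{SGL}. The step we replace is
the proof of \eqref{eq:core}. That inequality is well known: for \(L=2\) it is
the variational formula for the trace norm (see \cite{SRJ}), and for general
\(L\) see \cite{SLC,DKS}. We know of two earlier approaches to it.

\textbf{Proofs through singular value inequalities}: \cite{GBM} deduces
\eqref{eq:core} from a H\"older inequality for Schatten quasi-norms. Its proof
pads the factors to square matrices, passes from unitarily invariant norms to
symmetric gauge functions, quotes a majorization theorem for products
\cite[Thm.~IV.2.5]{Bha}, applies a H\"older inequality for gauge functions, and
inducts on depth. The recent treatment in \cite{KP} likewise iterates the
two-factor Schatten H\"older inequality. This route can be trimmed to three
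steps: Horn's inequalities
\(\prod_{k \leq m} s_k(B) \leq \prod_{k \leq m} \prod_l s_k(A_l)\) \cite{Hor},
the theorem that such inequalities between partial products imply inequalities
between sums of powers (see \cite[Ch.~II]{Bha}), and AM--GM. The identity in
\eqref{eq:idea} makes the first two steps unnecessary. A different derivation of
the two-factor inequality is given in \cite{SLC}. It compares the SVDs of both
factors with that of their product, uses the inequalities of Jensen and
H\"older, and splits into cases according to the exponents.

\textbf{Proofs through balancedness}: a factorization is \emph{balanced} if
\(A_l A_l^* = A_{l+1}^* A_{l+1}\) for all \(l<L\) \cite{ACH}. Critical points of
a differentiable loss with weight decay are balanced (see e.g.\
\cite[App.~A]{WJ}), and \cite{LM} uses the Kempf--Ness theorem to identify the
minimum norm factorizations of an invertible matrix into square factors with the
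balanced ones. These ideas give the most elementary earlier proof of
\eqref{eq:core} that we know. One obtains a minimizer by compactness,
differentiates along changes of basis in the hidden layers to see that it is
balanced, and shows by induction that balancedness forces
\(B^*B = (A_1^*A_1)^L\). Our argument instead bounds an arbitrary factorization
in one chain of inequalities. It has no existence step and no derivatives, and
the shape of the minimizers is read off afterwards
(Proposition~\ref{prp:equality}).

\textbf{Triangular forms of matrix products}: repeated orthonormalization along
a product is the standard method of computing Lyapunov exponents \cite{BGGS}.
Reductions of all factors to triangular form underlie algorithms for the SVD of
a product \cite{HLPW,DV,Ste}, and the frames we use are of this kind.
Triangularizing and then discarding off-diagonal entries is also how Schur
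\cite{Sch} bounded the eigenvalues of a single matrix by its Frobenius norm. We
borrow these ideas, but our proof quotes no result from any paper mentioned in
this section.

\section{Linear CNNs in frequency space}
\label{sec:dft}

We begin by recalling the networks of \cite[\S 3]{GBM}. Let
\(G = \ZZ/H \times \ZZ/W\) be the grid of pixels and put \(M = HW\). Fix a depth
\(L \geq 1\) and positive integers \(C = C_0, C_1, \dots, C_{L-1}, C_L = K\). An
image is an array \(x = (x_g)_{g \in G}\) of vectors in \(\RR^C\), and the
\(l\)-th weight tensor is an array \(w^l = (w^l_g)_{g \in G}\) of real
\(C_l \times C_{l-1}\) matrices. For any matrix or array, \(\nrm{-}_2^2\) is the
sum of the squared moduli of all entries. The network applies \(L-1\) circular
convolutions and then a dense layer:
\begin{equation}
  \label{eq:cnn}
  f_w(x) = \sum_{g \in G} w^L_g \,
  \big(w^{L-1} \ast ( \cdots \ast (w^1 \ast x))\big)_g \in \RR^K,
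  \qquad
  (a \ast z)_g = \frac{\kappa}{\sqrt{M}} \sum_{h \in G} a_h z_{g-h}.
\end{equation}
Here \(\kappa > 0\) is a fixed normalization, discussed in
Remark~\ref{rmk:kappa}. The DFT of an array \(a\) of vectors or matrices is
\begin{equation}
  \label{eq:dft}
  \hat{a}_\xi = \frac{1}{\sqrt{M}} \sum_{g \in G} \chi_\xi(g)\, a_g
  \quad (\xi \in G),
  \qquad
  \chi_{(i,j)}(m,n) =
  \exp\Big(-2\pi\sqrt{-1}\,\Big(\frac{im}{H} + \frac{jn}{W}\Big)\Big).
\end{equation}
We call a complex array \(b\) \emph{conjugate symmetric} if
\(b_{-\xi} = \overline{b_\xi}\) for all \(\xi\), the bar denoting entrywise
conjugation. To weights \(w\) we attach the matrices
\begin{equation}
  \label{eq:predictor}
  A_{l,\xi} = \hat{w}^l_\xi \ \ (l < L),
  \qquad
  A_{L,\xi} = \overline{\hat{w}^L_\xi},
  \qquad
  \hat{v}(w)_\xi = \kappa^{L-1} A_{L,\xi} \cdots A_{1,\xi} \in \CC^{K \times C},
\end{equation}
and we call the array \(\hat{v}(w)\) the \emph{predictor} of \(w\). As in
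\cite{GBM}, \(\hat{v}^T \hat{x}\) stands for the contraction
\(\sum_\xi \hat{v}_\xi \hat{x}_\xi\). The next lemma is standard, and we include
its proof for completeness.

\begin{lemma}
  \label{lem:dft}
  For each \(l\), the map \(w^l \mapsto (A_{l,\xi})_{\xi \in G}\) is a norm
  preserving bijection from real arrays onto conjugate symmetric arrays of
  \(C_l \times C_{l-1}\) matrices. Moreover
  \(f_w(x) = \hat{v}(w)^T \hat{x}\) for every image \(x\).
\end{lemma}

\begin{remark}
  \label{rmk:kappa}
  Convolution is defined in \cite{GBM} as a plain sum, which is
  \(\kappa = \sqrt{M}\), while the frequency space formulas there use
  \(\widehat{a \ast z} = \hat{a} \cdot \hat{z}\), which is \(\kappa = 1\). We
  carry \(\kappa\) along so as to cover both conventions. Its only effect on the
  theorem is to rescale the weight decay coefficient.
\end{remark}

\section{Weight decay as a penalty in frequency space}
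\label{sec:main}

Fix training data \((x^n, y^n)_{n=1}^N\) with \(y^n \in \RR^K\), a coefficient
\(\lambda \geq 0\), and an arbitrary function
\(\cL : (\RR^K)^N \times (\RR^K)^N \to \RR\). Training with weight decay is the
problem
\begin{equation}
  \label{eq:weights-problem}
  \min_w \; \cL\big((f_w(x^n))_{n=1}^N, (y^n)_{n=1}^N\big)
  + \lambda \sum_{l=1}^L \nrm{w^l}_2^2 .
\end{equation}
By Lemma~\ref{lem:dft} the first term depends only on the predictor. The theorem
expresses the least possible value of the second term through the predictor as
well.

\begin{definition}
  For \(p > 0\), the \textbf{Schatten \(p\)-(quasi-)norm} of a matrix \(B\) with
  non-zero singular values \(s_1, \dots, s_r\) is
  \(\nnrm{B}_p^S = (\sum_{k=1}^r s_k^p)^{1/p}\).
\end{definition}

\begin{theorem}[{\cite[\S 4]{GBM}}]
  \label{thm:main}
  Let \(\cV\) be the set of conjugate symmetric arrays \(\hat{v}\) of
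  \(K \times C\) matrices in which every \(\hat{v}_\xi\) has rank at most
  \(\min\{C, C_1, \dots, C_{L-1}, K\}\), and let \(\mu = \kappa^{-2(L-1)/L}\).
  Then \(\cV\) is the set of all predictors, and for every \(\hat{v} \in \cV\)
  \begin{equation}
    \label{eq:cost}
    \min_{w \,:\, \hat{v}(w) = \hat{v}} \; \sum_{l=1}^L \nrm{w^l}_2^2
    = \mu L \sum_{\xi \in G} \big(\nnrm{\hat{v}_\xi}_{2/L}^S\big)^{2/L}.
  \end{equation}
  Consequently \eqref{eq:weights-problem} is equivalent to
  \begin{equation}
    \label{eq:predictor-problem}
    \min_{\hat{v} \in \cV} \;
    \cL\big((\hat{v}^T \hat{x}^n)_{n=1}^N, (y^n)_{n=1}^N\big)
    + \lambda \mu L \sum_{\xi \in G}
      \big(\nnrm{\hat{v}_\xi}_{2/L}^S\big)^{2/L} :
  \end{equation}
  the two problems have the same infimum, and the minimizers of
  \eqref{eq:predictor-problem} are exactly the predictors of the minimizers of
  \eqref{eq:weights-problem}.
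\end{theorem}

\begin{remarks}
  \label{rmk:variants}
  For \(\kappa = 1\) we have \(\mu = 1\), and \eqref{eq:predictor-problem} is
  the objective displayed in \cite{GBM}. For plain sums,
  \(\mu = M^{-(L-1)/L}\).

  Conjugate symmetry, which is left implicit in \cite{GBM}, records that the
  weights are real. One may instead regard the \(A_{l,\xi}\) as free complex
  parameters, with a loss defined on complex outputs. The theorem then holds
  with conjugate symmetry deleted from the definition of \(\cV\), by the same
  proof without the pairing of \(\xi\) and \(-\xi\).
\end{remarks}

The theorem comes from applying the following lemma at each frequency.

\begin{lemma}
  \label{lem:matrix}
  Let \(\FF\) be \(\RR\) or \(\CC\), and let \(B \in \FF^{C_L \times C_0}\) have
  rank \(r\) and non-zero singular values \(s_1, \dots, s_r\).
  \begin{enumerate}[(i)]
    \item If \(B = A_L \cdots A_1\) with \(A_l \in \FF^{C_l \times C_{l-1}}\),
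    then \(r \leq \min_l C_l\) and
    \(\sum_l \nrm{A_l}_2^2 \geq L \sum_k s_k^{2/L}\).
    \item If \(r \leq \min_l C_l\), then \(B\) has such a factorization with
    \(\sum_l \nrm{A_l}_2^2 = L \sum_k s_k^{2/L}\).
  \end{enumerate}
\end{lemma}

\subsection{Equality: the weights of minimal norm}

Although the theorem does not require it, the proof of Lemma~\ref{lem:matrix}
also shows which factorizations are optimal. Call a matrix \(Q\) a \emph{frame}
if its columns are orthonormal, that is, \(Q^*Q = I\). For \(B \neq 0\) fix a
compact SVD
\begin{equation}
  \label{eq:svd}
  B = U S V^*, \qquad S = \diag(s_1, \dots, s_r), \qquad
  U \in \FF^{C_L \times r} \text{ and } V \in \FF^{C_0 \times r}
  \text{ frames.}
\end{equation}

\begin{proposition}
  \label{prp:equality}
  A factorization of \(B \neq 0\) attains the bound in
  Lemma~\ref{lem:matrix}(i) if and only if
  \begin{equation}
    \label{eq:optimal}
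    A_l = Q_l S^{1/L} Q_{l-1}^* \qquad (l = 1, \dots, L)
  \end{equation}
  for some frames \(Q_l \in \FF^{C_l \times r}\) with \(Q_0 = V\) and
  \(Q_L = U\).
\end{proposition}

For \(B = 0\) the bound is attained only when all factors vanish. In particular,
minimum norm factorizations are balanced, whatever the widths and the rank
(compare \cite{WJ,LM}).

\section{Limitations and open questions}
\label{sec:limits}

Theorem~\ref{thm:main} and Lemma~\ref{lem:matrix} are known statements, and what
we offer is a simpler proof. We do not reprove the H\"older inequality of
\cite{GBM} for arbitrary exponents, since the theorem does not need it. As in
\cite{GBM}, the networks are linear and their kernels have the full size of the
image. Small kernels couple different frequencies, so that the problem no longer
splits into separate matrix factorizations (see \cite{JRG} for depth two). We do
not know whether triangularization yields sharp bounds in that setting.

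\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of Lemma~\ref{lem:matrix} and Proposition~\ref{prp:equality}}

If \(Q\) is a frame, then multiplication by \(Q\) on the left or by \(Q^*\) on
the right preserves \(\nrm{-}_2\), and Pythagoras' theorem applied to the rows
of a matrix \(X\) gives
\begin{equation}
  \label{eq:pythagoras}
  \nrm{X}_2^2 = \nrm{XQ}_2^2 + \nrm{X - XQQ^*}_2^2 \geq \nrm{XQ}_2^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
  If \(B = 0\), then (i) is trivial and zero factors give (ii). Otherwise write
  \(B = USV^*\) as in \eqref{eq:svd}.

  (i) For \(0 \leq l \leq L\), the \(C_l \times r\) matrix \(A_l \cdots A_1 V\)
  has independent columns, because the remaining factors carry it to
  \(BV = US\). Hence \(r \leq C_l\), and Gram--Schmidt gives
  \[
    A_l \cdots A_1 V = Q_l R_l,
  \]
  where \(Q_l\) is a frame and \(R_l\) is an \(r \times r\) upper triangular
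  matrix with positive diagonal. At the two ends we take
  \((Q_0, R_0) = (V, I)\) and \((Q_L, R_L) = (U, S)\). The matrices
  \(T_l = R_l R_{l-1}^{-1}\) are upper triangular with positive diagonal, and
  since \(A_l Q_{l-1} R_{l-1} = Q_l R_l\) we have
  \[
    A_l Q_{l-1} = Q_l T_l, \qquad T_L \cdots T_1 = R_L R_0^{-1} = S .
  \]
  The first identity and \eqref{eq:pythagoras} give
  \(\nrm{A_l}_2 \geq \nrm{T_l}_2\). The second gives
  \(\prod_l (T_l)_{kk} = s_k\), because diagonals of upper triangular matrices
  multiply. By AM--GM for each \(k\),
  \begin{equation}
    \label{eq:chain}
    \sum_{l=1}^L \nrm{A_l}_2^2
    \;\geq\; \sum_{l=1}^L \nrm{T_l}_2^2
    \;\geq\; \sum_{k=1}^r \sum_{l=1}^L (T_l)_{kk}^2
    \;\geq\; L \sum_{k=1}^r s_k^{2/L}.
  \end{equation}

  (ii) As \(r \leq C_l\), there are frames \(Q_l \in \FF^{C_l \times r}\) with
  \(Q_0 = V\) and \(Q_L = U\). The matrices \(A_l = Q_l S^{1/L} Q_{l-1}^*\) have
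  product \(USV^* = B\), and each has squared norm \(\sum_k s_k^{2/L}\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:equality}]
  We have just seen that \eqref{eq:optimal} attains the bound. Conversely,
  suppose all three inequalities in \eqref{eq:chain} are equalities. By
  \eqref{eq:pythagoras}, the first gives
  \(A_l = A_l Q_{l-1} Q_{l-1}^* = Q_l T_l Q_{l-1}^*\). The second says that
  every \(T_l\) is diagonal. The third is equality in AM--GM, so
  \((T_l)_{kk} = s_k^{1/L}\) for all \(k\) and \(l\). Thus \(T_l = S^{1/L}\).
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:dft} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:dft}]
  Summing geometric series gives
  \(\sum_\xi \chi_\xi(g) \overline{\chi_\xi(h)} = M \delta_{gh}\), so the DFT is
  unitary on complex arrays. The DFT of \(\overline{a}\) is
  \(\xi \mapsto \overline{\hat{a}_{-\xi}}\), so \(a\) is real exactly when
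  \(\hat{a}\) is conjugate symmetric. The extra conjugation in layer \(L\) is a
  norm preserving involution of the conjugate symmetric arrays. This proves the
  first claim.

  For a real array \(a\) of matrices and an array \(z\) of vectors, the identity
  \(\chi_\xi(g) = \chi_\xi(h)\chi_\xi(g-h)\) and the orthogonality relation
  above give, respectively,
  \begin{align*}
    (\widehat{a \ast z})_\xi
    &= \frac{\kappa}{M} \sum_{g,h} \chi_\xi(h) a_h \, \chi_\xi(g-h) z_{g-h}
     = \kappa\, \hat{a}_\xi \hat{z}_\xi, \\
    \sum_\xi \overline{\hat{a}_\xi}\, \hat{z}_\xi
    &= \frac{1}{M} \sum_{g,h} a_h z_g
       \sum_\xi \overline{\chi_\xi(h)} \chi_\xi(g)
     = \sum_g a_g z_g .
  \end{align*}
  Applying the second formula to the last layer of \eqref{eq:cnn} and the first
  to the other \(L-1\) layers yields
  \(f_w(x) = \sum_\xi \kappa^{L-1} A_{L,\xi} \cdots A_{1,\xi}\, \hat{x}_\xi\).
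\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By Lemma~\ref{lem:dft}, choosing real weights with predictor \(\hat{v}\)
  amounts to choosing factorizations
  \[
    B_\xi := \kappa^{1-L} \hat{v}_\xi = A_{L,\xi} \cdots A_{1,\xi}
    \qquad \text{with} \qquad A_{l,-\xi} = \overline{A_{l,\xi}},
  \]
  and then \(\sum_l \nrm{w^l}_2^2 = \sum_\xi \sum_l \nrm{A_{l,\xi}}_2^2\). Note
  that
  \((\nnrm{B_\xi}^S_{2/L})^{2/L} = \mu (\nnrm{\hat{v}_\xi}^S_{2/L})^{2/L}\).
  Products of conjugate symmetric arrays are conjugate symmetric, so
  Lemma~\ref{lem:matrix}(i), applied to each \(B_\xi\), shows that every
  predictor lies in \(\cV\) and that ``\(\geq\)'' holds in \eqref{eq:cost}.

  Conversely, let \(\hat{v} \in \cV\), and pick one frequency \(\xi\) from each
  set \(\{\xi, -\xi\}\). If \(\xi = -\xi\), then \(B_\xi\) is real, and we factor
  it by Lemma~\ref{lem:matrix}(ii) over \(\RR\). Otherwise we factor it by
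  Lemma~\ref{lem:matrix}(ii) over \(\CC\), and use the conjugate factors for
  \(B_{-\xi} = \overline{B_\xi}\). Conjugation changes neither norms nor
  singular values, so the bound is attained at every frequency. We obtain real
  weights with predictor \(\hat{v}\) that give equality in \eqref{eq:cost}.

  Finally, let \(J(w)\) and \(\hat{J}(\hat{v})\) be the objectives in
  \eqref{eq:weights-problem} and \eqref{eq:predictor-problem}. By
  Lemma~\ref{lem:dft} and \eqref{eq:cost}, we have
  \(J(w) \geq \hat{J}(\hat{v}(w))\) for all \(w\), and every
  \(\hat{v} \in \cV\) is the predictor of some \(w\) with
  \(J(w) = \hat{J}(\hat{v})\). Hence the infima agree, the predictor of a
  minimizer of \(J\) minimizes \(\hat{J}\), and every minimizer of \(\hat{J}\)
  is the predictor of a minimizer of \(J\).
\end{proof}

\end{document}
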